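\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Sym}{\mathbb S}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\spin}{spin}
\DeclareMathOperator{\dist}{dist}

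\title{A dichotomy for projections onto semidefinite complementarity sets\\ and other joint spectral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Lagrangian methods that retain a semidefinite complementarity constraint in their subproblems lead to a projection onto the pairs of commuting symmetric matrices whose joint eigenvalues lie in a planar set $\Gamma$. We classify this projection problem for every closed set $\Gamma$. If $\Gamma$ lies in a line or is a circle, one matrix factorization solves it. For every other $\Gamma$ there is $\eta>0$ such that approximating the distance within a factor $1+\eta$ is NP-hard. Moreover, for inputs made of many identical diagonal blocks, no algorithm of any running time approximates the limiting distance per block within that factor. Both conclusions apply to semidefinite complementarity and to its smoothed versions.
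\end{abstract}

\noindent{\bf Keywords:} Semidefinite Complementarity, Spectral Sets, Matrix Nearness, Complexity Dichotomy, Undecidability

\section{Introduction}

An effective way to treat a mathematical program with complementarity constraints (MPCC) is to penalize the smooth constraints and leave the complementarity set in the subproblems \cite{guo,jia}. This works because the projection onto that set splits into planar problems with explicit solutions. Santos, Costa, Krulikovski and Geremia \cite{santos} adopted the same strategy for programs with semidefinite cone complementarity constraints (SDCMPCC) \cite{dsy}. Their subproblems are posed over
\[
\W=\{(X,Y)\in\Sym^m\times\Sym^m:\ X\succeq0,\ Y\preceq0,\ \ip XY=0\},
\]
and they propose, as future work, carrying over the subproblem strategy of \cite{guo}.

There is a natural reason to expect this to be possible. The pairs in $\W$ are exactly the simultaneously diagonalizable pairs whose joint eigenvalues satisfy the scalar complementarity condition. For a \emph{single} symmetric matrix, a constraint on the eigenvalues is as easy to project onto as its scalar counterpart \cite{lewismalick}. We therefore ask for which planar sets $\Gamma$ the passage from scalars to \emph{pairs} of matrices preserves tractability. The question covers complementarity, its smoothings, and the optimality systems of separable convex spectral functions.

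Earlier work treats individual sets. Hou, Peng and Ding \cite{hou} proved that computing the exact distance to $\W$ is NP-hard, and gave a factor-two approximation of the squared distance. Ding \cite{ding} studied approximate projections onto $\W$ further, including an obstruction to approximation schemes. These two papers are the closest to ours. The unit circle gives the nearest unitary matrix, found by Fan and Hoffman \cite{fan}, and the whole plane gives the nearest normal matrix \cite{ruhe}. We refer to \cite{noferini} for a survey of matrix nearness problems, and to \cite{lai} for the NP-hardness of general quadratic optimization over projectors.

\medskip
\textbf{Main contributions of this work:}
\begin{enumerate}
\item We classify all closed sets $\Gamma\subset\R^2$, without any regularity assumption. Subsets of lines and full circles are tractable. For every other set, the distance is NP-hard to approximate within some constant factor (Theorem~\ref{thm:main}).
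\item We show that the same dividing line holds without any complexity assumption. Outside the two tractable families, a block-diagonal input cannot in general be projected block by block. The limiting distance per block cannot be approximated within a certain constant factor by any algorithm.
\item We deduce that augmented Lagrangian subproblems for SDCMPCC inherit both obstructions, even with a squared Euclidean distance as objective and the identity as constraint map. We also determine the convex spectral functions whose subdifferential graphs escape them.
\end{enumerate}

The proof rests on the PCP theorem \cite{as,almss}, on $\mathrm{MIP}^*=\mathrm{RE}$ with constant answer size \cite{mip,dong}, and on Selberg's spectral gap \cite{lubotzky}. Classification by perturbative gadgets is modelled on Hamiltonian complexity \cite{kkr,cubitt}, although the gadgets needed here are different. The use of a Cayley graph to control a commutant comes from quantum expanders \cite{harrow}.

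\subsection{Structure of the Paper}
Section~\ref{sec:sets} defines joint spectral sets and solves the tractable cases. Section~\ref{sec:games} encodes two-player games in a matrix cut problem. Section~\ref{sec:gadgets} identifies features of $\Gamma$ that allow its projection problem to simulate the cut problem. Section~\ref{sec:main} shows that every remaining set has one of these features. Section~\ref{sec:al} returns to augmented Lagrangian methods, and Section~\ref{sec:conc} contains final comments. Two longer computations appear in the appendices.

\subsection{Notation}
The field $\F$ is $\R$ or $\CC$, and $\Sym^m$ is the space of real symmetric matrices of order $m$. We write $\ip XY=\operatorname{Re}\tr(X^*Y)$ and $[X,Y]=XY-YX$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_1$. We use without comment that
\[
|\ip XY|\le\|X\|_\op\|Y\|_1,\qquad \|XY\|_1\le\|X\|\,\|Y\|,\qquad \|X\|^2\le\|X\|_\op\|X\|_1 .
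\]
Projectors are orthogonal projectors. An \emph{involution} is a Hermitian matrix $S$ with $S^2=I$. For Hermitian $X$, the matrix $\sgn X$, with $\sgn0=1$, is a nearest involution to $X$.

The positive constants $C,c$, and those in $O(\cdot)$, may change from line to line. They never depend on the order of the matrices. They do not depend on the small or large parameters of a construction unless a subscript says so.

\section{Joint Spectral Sets and Their Projections}\label{sec:sets}

Throughout, $\Gamma\subset\R^2$ is nonempty and closed. A \emph{resolution on $\Gamma$} is a family $(\Pi_z)_{z\in\Gamma}$ of mutually orthogonal projectors on $\F^m$ with sum $I$.

\begin{definition}
The \emph{joint spectral set} $\W^\F_\Gamma$ consists of the pairs $\big(\sum_z z_1\Pi_z,\sum_z z_2\Pi_z\big)$, where $(\Pi_z)$ is a resolution on $\Gamma$. For $A=(A_1,A_2)\in\Sym^m\times\Sym^m$, let $d^\F_\Gamma(A)$ be the Frobenius distance from $A$ to this closed set. The \emph{distance per block} is
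\[
\bar d^{\,\F}_\Gamma(A):=\inf_{k\ge1}\frac{d^\F_\Gamma(A\otimes I_k)}{\sqrt k},\qquad A\otimes I_k:=(A_1\otimes I_k,A_2\otimes I_k).
\]
\end{definition}

Up to a permutation, $A\otimes I_k$ is block diagonal with $k$ copies of $A$. Its squared distance is subadditive in $k$, so the infimum is also the limit as $k\to\infty$.

\begin{example}\label{ex:sets}
The set $\{x\ge0,\ y\le0,\ xy=0\}$ gives $\W^\R_\Gamma=\W$. The branch $\{x>0,\ xy=-\mu\}$, with $\mu>0$, gives the smoothed constraint $X\succ0$, $XY=-\mu I$. For $\Gamma=\R^2$, the number $d^\CC_\Gamma(A)$ is the distance from $A_1+iA_2$ to the normal matrices. Three noncollinear points give linear optimization over the decompositions of $\F^m$ into three orthogonal subspaces.
\end{example}

The following two cases are classical.

\begin{proposition}\label{prop:easy}
If $\Gamma$ is contained in a line or is a circle, a nearest point of $\W^\F_\Gamma$ is obtained from one matrix factorization and $m$ scalar projections. Moreover, $d^\F_\Gamma(A)^2$ is additive over diagonal blocks, so $\bar d^{\,\F}_\Gamma=d^\F_\Gamma$.
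\end{proposition}

\begin{proof}
Similarities of the plane act on pairs of matrices and rescale all distances by the same factor. We may thus assume that $\Gamma=\Gamma'\times\{0\}$ or that $\Gamma$ is the unit circle.

In the first case, the Hoffman--Wielandt inequality gives $d^\F_\Gamma(A)^2=\|A_2\|^2+\sum_j\dist(\lambda_j(A_1),\Gamma')^2$. This value is attained by projecting the eigenvalues of $A_1$.

In the second case, $(X,Y)\in\W^\CC_\Gamma$ exactly when $X+iY$ is unitary. Take a Takagi factorization $A_1+iA_2=V\operatorname{diag}(\sigma_j)V^\top$. Then $VV^\top$ is a nearest unitary matrix \cite{fan}. It is symmetric, so it comes from a real pair, and $d^\F_\Gamma(A)^2=\sum_j(\sigma_j-1)^2$.
\end{proof}

We will often specify an input through a \emph{pencil} $M(z)=|z|^2I-2z_1A_1-2z_2A_2+A_0$, where $A_0,A_1,A_2\in\Sym^m$ are arbitrary. Expanding the squared distance gives
\begin{equation}\label{eq:pencil}
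\val^\F_\Gamma(M):=\min_{(\Pi_z)}\sum_z\tr\big(\Pi_zM(z)\big)=d^\F_\Gamma(A)^2-\|A\|^2+\tr A_0 .
\end{equation}

\section{Games and a Matrix Cut Problem}\label{sec:games}

This section sets up one notion of hardness that implies both NP-hardness and undecidability. We then establish it for a quadratic problem over involutions.

\subsection{Universal Problems}

A \emph{game with $q$ answers} is a list of $n_0$ tests, possibly repeated. A test $e$ consists of two questions $x(e,1),x(e,2)$ and a set $\mathcal L_e\subset\{1,\dots,q\}^2$ of losing answer pairs. A \emph{strategy of dimension $k$} assigns to each question $x$ positive semidefinite matrices $Z^x_1,\dots,Z^x_q\in\CC^{k\times k}$ with sum $I$. Its \emph{loss} is
\[
\frac1{n_0k}\sum_e\sum_{(\alpha,\alpha')\in\mathcal L_e}\ip{Z^{x(e,1)}_\alpha}{Z^{x(e,2)}_{\alpha'}} .
\]
This is the losing probability of two players who share a maximally entangled state, the second of whom uses the transposed matrices. We call the strategy \emph{perfect} if it consists of real projectors and has loss zero.

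\begin{theorem}[\cite{as,almss,mip,dong}]\label{thm:games}
There are $q\in\mathbb N$ and $\eta_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item Among games with $q$ answers, it is NP-hard to distinguish those with a perfect strategy of dimension $1$ from those in which every strategy of dimension $1$ has loss at least $\eta_0$.
\item There is an algorithm that turns any Turing machine into a game with $q$ answers. If the machine halts, the game has a perfect strategy of some dimension. Otherwise every strategy of every dimension has loss at least $\eta_0$.
\end{enumerate}
\end{theorem}

Part (a) is the PCP theorem. Part (b) is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} with the constant answer size obtained in \cite{dong}; see also \cite{culf}. The tests are listed by running through the random strings of the verifier, and complex projectors are made real by doubling the dimension.

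The minimization problems below take as input a tuple $\mathsf I$ of real symmetric matrices of a common order $m$. Each has two values $v^\R(\mathsf I)\ge v^\CC(\mathsf I)$, according to the field of the variables. We call $\mathsf I$ \emph{$R$-bounded} if its matrices have spectral norm at most $R$.

\begin{definition}
A problem $v$ is \emph{universal} if, for all $q$ and $\eta_0>0$, there are $R,\eta>0$ and a polynomial-time algorithm with the following property. It turns a game with $q$ answers into a rational $R$-bounded input $\mathsf I$, of some order $m$, and a rational $t\in[-R,R]$ such that, for every $k$:
\begin{itemize}
\item[(Y)] if the game has a perfect strategy of dimension $k$, then $v^\R(\mathsf I\otimes I_k)\le tmk$;
\item[(N)] if every strategy of dimension $k$ has loss at least $\eta_0$, then $v^\CC(\mathsf I\otimes I_k)\ge(t+\eta)mk$.
\end{itemize}
\end{definition}

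\begin{definition}
A problem $w$ \emph{simulates} $v$ if, for all $R,\delta>0$, there are $\lambda>0$ and a rule $\mathsf I\mapsto(\mathsf I',c(\mathsf I))$ such that every $R$-bounded input of any order $m$ satisfies
\[
w^\R(\mathsf I')\le c(\mathsf I)+\lambda\big(v^\R(\mathsf I)+\delta m\big),\qquad
w^\CC(\mathsf I')\ge c(\mathsf I)+\lambda\big(v^\CC(\mathsf I)-\delta m\big).
\]
The rule must be a fixed formula: $\mathsf I'$ has order $m$ or $2m$, its blocks are real polynomials in the blocks of $\mathsf I$, and $c(\mathsf I)$ is the trace of such a polynomial.
\end{definition}

When these words are applied to a set $\Gamma$, they refer to the problem $d_\Gamma^2$.

\begin{lemma}\label{lem:transfer}
A problem considered in this paper that simulates a universal problem is universal.
\end{lemma}

\begin{proof}
The rule commutes with $\otimes I_k$, and $c(\mathsf I\otimes I_k)=k\,c(\mathsf I)$. With $\delta=\eta/4$, the two cases remain separated by $\lambda\eta mk/2$. On bounded inputs of order $m$, each of our value functions is $Cm$-Lipschitz in the spectral norm. Hence the finitely many constants in the rule can be replaced by fixed rational numbers while half of this gap is kept.
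\end{proof}

\subsection{Two Quadratic Problems over Involutions}

Let $F,D$ be symmetric matrices partitioned into $10\times10$ equal square blocks, where the diagonal blocks of $F$ vanish. Define
\[
\spin(F,D):=\min\big\{\|SF+FS\|^2-\ip DS:\ S=S_1\oplus\dots\oplus S_{10}\text{ is an involution}\big\}.
\]

We need the following consequence of Selberg's theorem \cite[Section~4.4]{lubotzky}. Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There is an absolute constant $C$ such that, for every prime $p$, every unitary representation $\varrho$ of $SL_2(\mathbb Z/p)$ and every vector $\xi$,
\begin{equation}\label{eq:selberg}
\|\xi-\bar\xi\|\le C\big(\|\varrho(g_1)\xi-\xi\|+\|\varrho(g_2)\xi-\xi\|\big),
\end{equation}
where $\bar\xi$ is the average of $\xi$ over the group.

\begin{proposition}\label{prop:spin}
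The problem $\spin$ is universal.
\end{proposition}

\begin{proof}
\emph{(i) Construction.} An \emph{occurrence} is a pair $o=(e,j)$, where $e$ is a test and $j\in\{1,2\}$. The occurrences of one question form a \emph{cloud}. Let $\pi$ be a permutation whose cycles are the clouds. The \emph{vertices} are the pairs $v=(o,\alpha)$, numbered from $1$ to $n=2n_0q$. We let $\pi$ act on them through $o$, and identify it with its permutation matrix.

Join $(o,\alpha)$ to $(o,\alpha')$ when $\alpha\ne\alpha'$. Join $((e,1),\alpha)$ to $((e,2),\alpha')$ when $(\alpha,\alpha')\in\mathcal L_e$. The adjacency matrix $B$ satisfies $\|B\|_\op\le2q$. For projectors $P_v$ of order $k$, put $T_o=\sum_\alpha P_{o,\alpha}$ and
\begin{align*}
\Theta&:=\sum_{u,v}B_{uv}\ip{P_u}{P_v}-\sum_v\tr P_v+\frac{nk}q\\
&=\sum_o\|T_o-I\|^2+2\sum_e\sum_{(\alpha,\alpha')\in\mathcal L_e}\ip{P_{(e,1),\alpha}}{P_{(e,2),\alpha'}}.
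\end{align*}

Fix a large integer $L$, take a prime $p\in[L^2n,2L^2n]$, and set $d=p+1$. Let $U_1,U_2$ be the permutation matrices of $g_1,g_2$ on the projective line over $\mathbb Z/p$. On $\R^n\otimes\R^d$, define
\[
R_0=B\otimes I,\quad R_1=I\otimes U_1,\quad R_2=I\otimes U_2,\quad
R_3=\sum_{v=1}^ne_ve_v^\top\otimes U_1^v,\quad R_4=\sum_{i=1}^d\pi^i\otimes e_ie_i^\top .
\]
The nonzero blocks of $F$ above the diagonal are
\[
F_{j,j+1}=LI\ \ (1\le j\le9),\qquad F_{13}=R_0,\qquad F_{1,2i+2}=LR_i\ \ (1\le i\le4).
\]
The only nonzero block of $D$ is $D_{11}=8(I-R_0^2)$.

Now tensor all data with $I_k$, keep the same names, and put $\nu=ndk$. The objective is
\begin{equation}\label{eq:heavy}
2L^2\Big(\sum_{j=1}^9\|S_j+S_{j+1}\|^2+\sum_{i=1}^4\|S_1R_i+R_iS_{2i+2}\|^2\Big)+\Lambda(S_1,S_3),
\end{equation}
where $\Lambda(S_1,S_3)=2\|S_1R_0+R_0S_3\|^2-8\ip{I-R_0^2}{S_1}$. We write the factor $\CC^d$ last. For $\hat S=\big(\bigoplus_v(2P_v-I)\big)\otimes I_d$, direct expansion gives
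\begin{equation}\label{eq:light}
\Lambda(\hat S,\hat S)=16d\,\Theta+(8-16/q)\nu .
\end{equation}

\emph{(ii) Property (Y).} Given a perfect strategy, take $P_{o,\alpha}=Z^{x(o)}_\alpha$ and $S_j=(-1)^{j-1}\hat S$. Then $\Theta=0$ and $\hat S$ commutes with $R_1,\dots,R_4$. The objective equals $(8-16/q)\nu$.

\emph{(iii) Structure of a minimizer.} The choice $S_j=(-1)^{j-1}I$ annihilates both sums in \eqref{eq:heavy}, and $|\Lambda|\le C\nu$ always. Put $r=\sqrt\nu/L$. A complex minimizer therefore satisfies $\|S_j+S_{j+1}\|\le Cr$ and $\|[S_1,R_i]\|\le Cr$ for $1\le i\le4$.

Apply \eqref{eq:selberg} to the action by conjugation. It shows that $S_1$ is within $Cr$ of its group average. The action on the projective line is doubly transitive, so this average is $X\otimes(I-J)+X'\otimes J$. Here $J$ is the projector onto the constants, and $X,X'$ are Hermitian contractions of order $nk$. Since $J$ has rank one and $d\ge L^2$, we get $\|S_1-X\otimes I\|\le Cr$.

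For $u\ne v$ we have $\|U_1^u-U_1^v\|^2=2p\ge d$. Writing $X_{uv}$ for the $k\times k$ blocks of $X$, we obtain
\[
d\sum_{u\ne v}\|X_{uv}\|^2\le\|[X\otimes I,R_3]\|^2\le Cr^2 .
\]
Thus $S_1$ is within $Cr$ of $(\bigoplus_vX_{vv})\otimes I$. Define $P_v$ by $2P_v-I=\sgn X_{vv}$. Then $\hat S$ is a nearest involution to that matrix, so
\begin{equation}\label{eq:close}
\|S_1-\hat S\|+\|S_3-\hat S\|\le Cr .
\end{equation}

\emph{(iv) Property (N).} By \eqref{eq:close},
\[
4\sum_{i=1}^d\sum_v\|P_v-P_{\pi^iv}\|^2=\|[\hat S,R_4]\|^2\le Cr^2 .
\]
In a cloud of size $s$, each cyclic shift occurs at least $d/(2s)$ times among the $\pi^i$. By convexity, the cloud averages $\bar P_v$ satisfy $\sum_v\|P_v-\bar P_v\|^2\le Cnk/L^2$.

Put $T_o'=\max(T_o,I)$ and $Z_{o,\alpha}=(T_o')^{-1/2}P_{o,\alpha}(T_o')^{-1/2}$, and add $I-\min(T_o,I)$ to $Z_{o,1}$. These matrices are positive semidefinite, have sum $I$, and satisfy $\|Z_{o,\alpha}-P_{o,\alpha}\|\le C\|T_o-I\|$. Their cloud averages $\bar Z_v$ form a strategy of dimension $k$. With $\theta=\Theta/(nk)$, we have
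\[
\sum_v\|\bar Z_v-P_v\|^2\le Cnk(\theta+L^{-2}).
\]
By the second expression for $\Theta$ and the Cauchy--Schwarz inequality, the loss of this strategy is at most $C(\theta+\sqrt\theta+1/L)$.

Under the hypothesis of (N), for all large $L$ this forces $\theta\ge\theta_0$, where $\theta_0>0$ depends only on $q$ and $\eta_0$. By \eqref{eq:light} and \eqref{eq:close}, the minimum is at least $(8-16/q+16\theta_0-C/L)\nu$. A large constant $L$ gives the required gap.
\end{proof}

For $E,D\in\Sym^m$, the \emph{matrix cut problem} is
\[
\cut(E,D):=\min\big\{-\|ESE\|^2-\ip DS:\ S\text{ is an involution}\big\}.
\]
Since $2\ip{ESE}{ETE}\le\|ESE\|^2+\|ETE\|^2$, over either field we also have
\begin{equation}\label{eq:bilinear}
\cut(E,D)=\min\big\{-\ip{ESE}{ETE}-\tfrac12\ip D{S+T}:\ S,T\text{ are involutions}\big\}.
\end{equation}

\begin{proposition}\label{prop:cut}
The problem $\cut$ is universal.
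\end{proposition}

\begin{proof}
We show that it simulates $\spin$. Let $E=\bigoplus_{j=1}^{10}jI$, and let $\Phi$ multiply the block $(i,j)$ of a matrix by $|i^2-j^2|$. For an involution $S$,
\[
\|\Phi(S)\|^2=\|[S,E^2]\|^2=2\|E^2\|^2-2\|ESE\|^2 .
\]
Hence $2\cut\big(E,\eps\Phi(F)+\eps^2D/8\big)+2\|E^2\|^2+\eps^2\|F\|^2$ is the minimum of
\[
\Psi(S):=\|\Phi(S)-\eps F\|^2-\tfrac14\eps^2\ip DS .
\]
It suffices to prove that $\min\Psi=\frac14\eps^2\spin(F,D)+O(\eps^3m)$ over either field.

For a block-diagonal involution $\Sigma$, put $X^\pm=(X\pm\Sigma X\Sigma)/2$. These are complementary orthogonal projections of the matrix space, and they commute with $\Phi$. Moreover, $4\|F^+\|^2=\|\Sigma F+F\Sigma\|^2$.

For the upper bound, let $K$ have zero diagonal blocks and satisfy $\Phi(K)=F^-$. It anticommutes with $\Sigma$, so $S=(\Sigma+\eps K)(I+\eps^2K^2)^{-1/2}$ is an involution. In the spectral norm, $S=\Sigma+\eps K+O(\eps^2)$. Therefore $\Psi(S)=\eps^2\|F^+\|^2-\frac14\eps^2\ip D\Sigma+O(\eps^3m)$.

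For the lower bound, let $S$ be a minimizer. From $\Psi(S)\le\Psi(I)$, its off-diagonal blocks have norm $O(\eps\sqrt m)$. Let $\Sigma$ be the sign of its block-diagonal part and put $\Delta=S-\Sigma$, so that $\|\Delta\|\le C\eps\sqrt m$. The identity $S^2=\Sigma^2$ gives $\Delta^+=-\Sigma\Delta^2/2$, whence $\|\Delta^+\|_1\le C\eps^2m$. Consequently,
\[
\|\Phi(S)-\eps F\|^2\ge\|\Phi(\Delta^+)-\eps F^+\|^2\ge\eps^2\|F^+\|^2-2\eps\ip{\Delta^+}{\Phi(F^+)}\ge\eps^2\|F^+\|^2-C\eps^3m .
\]
Since $|\ip D\Delta|\le C\eps m$, the lower bound follows.
\end{proof}

\section{Simulation of the Cut Problem by Projections}\label{sec:gadgets}

We now relate the cut problem to the planar geometry of $\Gamma$. For $a\in\R^2$, put
\[
h_a(z):=|z-a|^2-\dist(a,\Gamma)^2,\qquad \PP(a):=\{z\in\Gamma:h_a(z)=0\}.
\]
Thus $h_a\ge0$ on $\Gamma$, and $\PP(a)$ is the set of nearest points to $a$. If it has two elements, the projections of the pair $(a_1I,a_2I)$ are parametrized by an arbitrary involution. The gadgets below couple such involutions weakly.

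\subsection{Restriction to a Set of Nearest Points}

\begin{lemma}\label{lem:restrict}
For every $a\in\R^2$, the set $\Gamma$ simulates $\PP(a)$.
\end{lemma}

\begin{proof}
Given a pencil $M$, the function $M(z)-h_a(z)I$ is affine. So $M'(z)=h_a(z)I+\eps\big(M(z)-h_a(z)I\big)$ is a pencil, and it equals $\eps M$ on $\PP(a)$. This gives $\val_\Gamma(M')\le\eps\val_{\PP(a)}(M)$.

For $z\in\Gamma$, let $\hat z$ be a nearest point of $\PP(a)$. Then
\[
M'(z)-\eps M(\hat z)\succeq\big(h_a(z)-C\eps|z-\hat z|\big)I .
\]
On the part of $\Gamma$ where $C|z-\hat z|\ge\delta$, closedness and quadratic growth give $h_a(z)\ge c_\delta|z-\hat z|$. For small $\eps$, the right-hand side is therefore at least $-\delta\eps I$ on all of $\Gamma$. Relabelling each projector $\Pi_z$ by $\hat z$ gives $\val_\Gamma(M')\ge\eps(\val_{\PP(a)}(M)-\delta m)$.
\end{proof}

\subsection{Coupling Two Sets of Nearest Points}

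Call $a,b\in\R^2$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item $\PP(a)$ and $\PP(b)$ are disjoint;
\item both sets have two points, they share exactly one, and the shared point is not on the line through $a$ and $b$.
\end{itemize}
For $z\in\PP(a)$ and $w\in\PP(b)$, we have
\begin{equation}\label{eq:denominator}
h_b(z)+h_a(w)=2(w-z)\cdot(b-a).
\end{equation}
For an admissible pair, this number is bounded away from zero when $z\ne w$. Given an affine function $\ell$, define the bounded functions
\[
\vartheta(z,w):=\frac{\ell(z)-\ell(w)}{h_b(z)+h_a(w)},\qquad J(z,w):=\frac{(\ell(z)-\ell(w))^2}{h_b(z)+h_a(w)},
\]
both taken to be zero when $z=w$.

\begin{lemma}\label{lem:two}
Fix an admissible pair $a,b$, affine functions $\ell,f,g$, and $R,\delta>0$. For $R$-bounded $B,D_a,D_b\in\Sym^m$, consider the pencil
\[
M(z)=\begin{pmatrix}h_a(z)I-\eps^2f(z)D_a&-\eps\ell(z)B\\-\eps\ell(z)B&h_b(z)I-\eps^2g(z)D_b\end{pmatrix}.
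\]
For resolutions $(S_z)$ on $\PP(a)$ and $(T_w)$ on $\PP(b)$, put
\[
\Psi:=-\sum_{z,w}J(z,w)\|S_zBT_w\|^2-\sum_zf(z)\ip{D_a}{S_z}-\sum_wg(w)\ip{D_b}{T_w}.
\]
Then, for all small $\eps>0$, uniformly in $m$ and in the matrices:
\begin{enumerate}[(a)]
\item $\val^\R_\Gamma(M)\le\eps^2(\Psi+\delta m)$ for all real resolutions with at most two nonzero terms each;
\item $\val^\CC_\Gamma(M)\ge\eps^2(\inf\Psi-\delta m)$, where the infimum is over all complex resolutions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $K=\sum\vartheta(z,w)S_zBT_w$. It has at most four terms, so $\|K\|_\op\le C$. Let $U=\exp\big(\eps\left(\begin{smallmatrix}0&-K\\K^\top&0\end{smallmatrix}\right)\big)$. Give the label $z$ to $U(S_z\oplus0)U^\top$ and the label $w$ to $U(0\oplus T_w)U^\top$. Up to $O(\eps^3m)$, their contributions to \eqref{eq:pencil} are $\eps^2$ times
\begin{gather*}
h_b(z)\|S_zK\|^2-2\ell(z)\ip{S_zB}{S_zK}-f(z)\ip{D_a}{S_z},\\
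h_a(w)\|KT_w\|^2+2\ell(w)\ip{BT_w}{KT_w}-g(w)\ip{D_b}{T_w},
\end{gather*}
respectively. These expressions sum to $\Psi$.

\smallskip
(b) \emph{Step 1: reduction to finitely many labels.} Fix $\sigma\in(0,1/2)$, and then a small $\rho_0>0$. Choose finite $\rho_0/2$-nets $\Gamma_a\subset\PP(a)$ and $\Gamma_b\subset\PP(b)$, taking the whole set when it is finite. Put $H(z)=h_a(z)I\oplus h_b(z)I$.

Suppose that $z\in\Gamma$ lies at distance $\rho\le\rho_0$ from some $\hat z\in\Gamma_a\cup\Gamma_b$. We claim that
\begin{equation}\label{eq:pointwise}
M(z)\succeq M(\hat z)-\sigma H(\hat z)-\sigma\eps^2I .
\end{equation}
The matrix $M(z)-M(\hat z)+\sigma H(\hat z)$ has off-diagonal blocks $O(\eps\rho)$. Its diagonal blocks are $\mu_aI+O(\eps^2\rho)$ and $\mu_bI+O(\eps^2\rho)$, where $\mu_a=h_a(z)-(1-\sigma)h_a(\hat z)$ and $\mu_b$ is defined likewise.

If $h_a(\hat z)=0$, then $\mu_a\ge0$. Otherwise $\mu_a\ge c\sigma-C\rho_0\ge\rho_0$. The same holds for $b$. If $\hat z$ is the shared point, the gradients of $h_a$ and $h_b$ at $\hat z$ are independent, so $\max(h_a(z),h_b(z))\ge c\rho$. In all cases $\mu_a,\mu_b\ge0$ and $\max(\mu_a,\mu_b)\ge c\rho$. Completing the square shows that the matrix is at least $-C\eps^2\rho I$. This proves \eqref{eq:pointwise} when $C\rho_0\le\sigma$.

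At every other $z\in\Gamma$, both $h_a(z)$ and $h_b(z)$ exceed $2c_\sigma(1+|z|)$ for some $c_\sigma>0$. Hence $M(z)\succeq c_\sigma I$ for small $\eps$. Give these points a new label $\hat z=*$, with $h_a(*)=h_b(*)=c_\sigma$ and $\ell(*)=f(*)=g(*)=0$. Then \eqref{eq:pointwise} holds on all of $\Gamma$.

Merge the projectors of an optimal resolution according to their labels $y\in\Gamma_a\cup\Gamma_b\cup\{*\}$. Let $I_a,I_b$ be the two coordinate projectors, and put
\[
r^2=\sum_y\big(h_a(y)\|\Pi_yI_a\|^2+h_b(y)\|\Pi_yI_b\|^2\big).
\]
Inequality \eqref{eq:pointwise} yields
\begin{equation}\label{eq:merged}
\begin{aligned}
\val^\CC_\Gamma(M)\ge{}&(1-\sigma)r^2-2\eps\sum_y\ell(y)\ip B{(\Pi_y)_{ab}}\\
&-\eps^2\sum_y\big(f(y)\ip{D_a}{(\Pi_y)_{aa}}+g(y)\ip{D_b}{(\Pi_y)_{bb}}\big)-2\sigma\eps^2m .
\end{aligned}
\end{equation}
We have $\|(\Pi_y)_{ab}\|\le C_\sigma r$ for every label other than the shared point. The bound holds for that point too, because $\sum_y(\Pi_y)_{ab}=0$. Since $\val^\CC_\Gamma(M)\le C\eps^2m$ by (a), it follows from \eqref{eq:merged} that $r\le C_\sigma\eps\sqrt m$.

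\emph{Step 2: rounding.} Enumerate $\Gamma_a=\{z^1,\dots,z^n\}$ and put $Q=\sum_jj\,\Pi_{z^j}$. Take an orthonormal eigenbasis of $Q_{aa}$, viewed inside $\CC^{2m}$. Assign an eigenvector $u$ with eigenvalue $\lambda$ to an index $j\in\{1,\dots,n\}$ nearest to $\lambda$. Then
\[
\tfrac14\sum_{i\ne j}\|\Pi_{z^i}u\|^2\le\|(Q-\lambda I)u\|^2=\|Q_{ba}u\|^2 .
\]
Let $S_{z^j}$ project onto the span of the vectors assigned to $j$. We know that $\|Q_{ba}\|\le C_\sigma r$, and that $\|\Pi_yI_a\|\le C_\sigma r$ for $y\notin\Gamma_a$. Constructing $(T_w)$ in the same way, we obtain
\begin{equation}\label{eq:round}
\|\Pi_yS_z\|\le C_\sigma r\quad(y\ne z),\qquad \|\Pi_yT_w\|\le C_\sigma r\quad(y\ne w).
\end{equation}
In particular, $(\Pi_y)_{aa}$ is within $C_\sigma r$ of $S_y$, and $(\Pi_y)_{bb}$ is within $C_\sigma r$ of $T_y$, where missing projectors are zero. Making these replacements in the second line of \eqref{eq:merged} costs at most $C_\sigma\eps^3m$.

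\emph{Step 3: the coupling term.} Fix $z\in\Gamma_a$ and $w\in\Gamma_b$. Put $K_{zw}=S_z\Pi_zT_w$ and $K'_{zw}=S_z\Pi_wT_w$. For $y\notin\{z,w\}$, \eqref{eq:round} gives $\|S_z\Pi_yT_w\|_1\le C_\sigma r^2$. Since $\sum_yS_z\Pi_yT_w=0$, we may subtract from $\ell$ the constant
\[
\ell(z)-h_b(z)\vartheta(z,w)=\ell(w)+h_a(w)\vartheta(z,w).
\]
Up to an error of trace norm at most $C_\sigma r^2$, this gives
\[
\sum_y\ell(y)S_z\Pi_yT_w=\vartheta(z,w)\big(h_b(z)K_{zw}-h_a(w)K'_{zw}\big).
\]
Also $r^2\ge\sum_{z,w}\big(h_b(z)\|K_{zw}\|^2+h_a(w)\|K'_{zw}\|^2\big)$. Complete the square in each $K_{zw}$ and $K'_{zw}$. The first line of the right-hand side of \eqref{eq:merged} is then at least
\[
-\frac{\eps^2}{1-\sigma}\sum_{z,w}J(z,w)\|S_zBT_w\|^2-C_\sigma\eps^3m .
\]
Altogether, $\val^\CC_\Gamma(M)\ge\eps^2(\Psi-C\sigma m-C_\sigma\eps m)$. Choose $\sigma$ small, and then $\eps$.
\end{proof}

\subsection{Four Sufficient Conditions for Universality}

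\begin{proposition}\label{prop:criteria}
Each of the following conditions implies that $\Gamma$ is universal.
\begin{enumerate}[(a)]
\item There are an admissible pair with two-point sets $\PP(a)=\{z_+,z_-\}$ and $\PP(b)=\{w_+,w_-\}$, and an affine function $\ell$, such that
\[
\kappa:=\sum_{s,t=\pm1}st\,J(z_s,w_t)\ne0 .
\]
\item For arbitrarily small $r>0$, there are $a\ne b$ such that $\PP(a)$ and $\PP(b)$ are full circles with radii between $r|a-b|/2$ and $r|a-b|$.
\item $\Gamma$ is an arc of a circle with two distinct endpoints.
\item $\Gamma$ has positive Lebesgue measure.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (c) and (d) are proved in Appendices~\ref{app:arc} and~\ref{app:plane}. For (a) and (b), we simulate $\cut(E,D)$ using Lemma~\ref{lem:two} with $B=E^2$.

(a) Rescale $\ell$ so that $\kappa=4\chi$ with $\chi=\pm1$. Choose $f,g$ with $f(z_\pm)=g(w_\pm)=\pm1$. The resolutions have the form $S_{z_s}=(I+sS)/2$ and $T_{w_t}=(I+tT)/2$, where $S,T$ are involutions. Then
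\[
4\|S_{z_s}BT_{w_t}\|^2=\|B\|^2+s\ip{B^2}S+t\ip{B^2}T+st\ip{ESE}{ETE}.
\]
Write $J_{st}=J(z_s,w_t)$ and take
\[
D_a=\tfrac12D-\tfrac14\Big(\sum sJ_{st}\Big)B^2,\qquad D_b=\tfrac12\chi D-\tfrac14\Big(\sum tJ_{st}\Big)B^2 .
\]
This gives $\Psi=-\frac14\big(\sum J_{st}\big)\|B\|^2-\ip{ESE}{E(\chi T)E}-\frac12\ip D{S+\chi T}$. Now apply \eqref{eq:bilinear}.

(b) After a similarity, $|a-b|=1$ and the radii $r_a,r_b$ lie in $[r/2,r]$. For small $r$ the circles are disjoint. Let $\ell$ be the signed distance to the line through $a$ and $b$. By \eqref{eq:denominator}, $J(z,w)=\frac12(\ell(z)-\ell(w))^2+O(r^3)$.

Take $f=\ell/r_a$, $g=-\ell/r_b$ and $D_a=D_b=r_ar_bD/2$. The matrices $S=\sum f(z)S_z$ and $T=\sum g(w)T_w$ are Hermitian contractions, and
\[
\Psi=-\tfrac12\|r_aSB+r_bBT\|^2-\tfrac12r_ar_b\ip D{S+T}+O(r^3m).
\]
The main term is concave in $(S,T)$, so its minimum over contractions is attained at involutions. These come from resolutions with at most two nonzero terms. By \eqref{eq:bilinear}, that minimum is
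\[
-\tfrac12(r_a^2+r_b^2)\|B\|^2+r_ar_b\cut(E,D).
\]
The error, divided by $r_ar_b$, is $O(rm)$, and $r$ can be taken arbitrarily small.
\end{proof}

\begin{example}\label{ex:parallel}
Suppose that the chords $z_+z_-$ and $w_+w_-$ lie on distinct parallel lines, and that $b-a$ is perpendicular to them. By \eqref{eq:denominator}, the four denominators have a common value $h>0$, so
\[
\kappa=-2\big(\ell(z_+)-\ell(z_-)\big)\big(\ell(w_+)-\ell(w_-)\big)/h .
\]
This is nonzero when $\ell$ varies along the chords. In particular, taking $a=(0,0)$ and $b=(1,0)$ shows that $\R\times\{-1,1\}$ is universal.
\end{example}

\section{The Dichotomy Theorem}\label{sec:main}

What remains is plane geometry. The next three lemmas treat the possible shapes of the sets $\PP(a)$. For two-point sets we abbreviate $p_s=h_b(z_s)$ and $q_t=h_a(w_t)$.

\begin{lemma}\label{lem:three}
If some $\PP(a)$ has at least three points and is not a full circle, then $\Gamma$ is universal.
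\end{lemma}

\begin{proof}
By Lemma~\ref{lem:restrict}, we may assume that $\Gamma$ is a proper closed subset of the unit circle with at least three points. Call the components of its complement in the circle \emph{gaps}. If there is only one gap, Proposition~\ref{prop:criteria}(c) applies.

Otherwise take two gaps, with endpoints $z_\pm$ and $w_\pm$. These two pairs differ, because $\Gamma$ has at least three points. Let $a$ and $b$ be positive multiples of the midpoints of the two gaps. Then $\PP(a)=\{z_\pm\}$ and $\PP(b)=\{w_\pm\}$. A shared endpoint is a multiple of neither midpoint. Hence the line through it and $b$ contains at most one choice of $a$, and we may take $a,b$ admissible.

If the chords are parallel, Example~\ref{ex:parallel} applies. If not, then $p_+\ne p_-$ and $q_+\ne q_-$. Let $\ell$ be the affine function that agrees with $h_a$ on the circle. Then $J(z_s,w_t)=q_t^2/(p_s+q_t)$, and
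\[
\kappa=(p_--p_+)\big(\varphi(q_+)-\varphi(q_-)\big),\qquad \varphi(x)=\frac{x^2}{(p_++x)(p_-+x)},\quad\varphi(0)=0 .
\]
The function $\varphi$ is strictly increasing on $[0,\infty)$, so $\kappa\ne0$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Suppose that $\Gamma$ is not contained in a line, and that every $\PP(a)$ is a singleton, a two-point set or a full circle. If a two-point set occurs, then $\Gamma$ is universal.
\end{lemma}

\begin{proof}
Let $\PP(a_0)=\{z_+,z_-\}$, and let $\mathcal B$ be the perpendicular bisector of these points. The set $\mathcal I=\{a\in\mathcal B:z_\pm\in\PP(a)\}$ is defined by the inequalities $|z-a|^2\ge|z_+-a|^2$ for $z\in\Gamma$. They are affine in $a$, and nonconstant on $\mathcal B$ when $z$ is off the line $z_+z_-$. So $\mathcal I$ is a nonempty closed proper subinterval of $\mathcal B$.

Let $a$ be an endpoint of $\mathcal I$. If $\PP(a)$ were a full circle, its points on the two sides of the chord would force $\mathcal I=\{a\}$. Then $a=a_0$, a contradiction. Thus $\PP(a)=\{z_\pm\}$.

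For small $\rho>0$, the point $b_\pm=a+\rho(z_\pm-a)/|z_\pm-a|$ has $z_\pm$ as its only nearest point. On the circle $|b-a|=\rho$, choose an arc from $b_+$ to $b_-$ that crosses $\mathcal B$ outside $\mathcal I$. All nearest points of points on this arc lie in two small disjoint closed discs around $z_+$ and $z_-$. Having a nearest point in a given one of the discs is a closed condition. By connectedness, some $b$ on the arc has nearest points in both.

The set $\PP(b)$ is then disconnected, so $\PP(b)=\{w_+,w_-\}$, with $w_\pm\to z_\pm$ as $\rho\to0$. Since $b\notin\mathcal I$, the number $\zeta=\max_s|w_s-z_s|$ is positive.

Put $u=(b-a)/\rho$. By \eqref{eq:denominator}, $p_s+q_t=2\rho(w_t-z_s)\cdot u$. Taking $s=t$ shows that all $p_s$ and $q_t$ lie in $[0,2\rho\zeta]$. Taking $s\ne t$ then shows that $(z_+-z_-)\cdot u\to0$. Hence the line through $a$ and $b$ tends to $\mathcal B$, and $a,b$ are admissible for small $\rho$. With $\ell(z)=(z_+-z_-)\cdot z$, we obtain
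\[
J(z_+,w_-)\ge\frac c{\rho\zeta},\qquad J(z_-,w_+)\ge\frac c{\rho\zeta}.
\]

Now suppose that $v=w_s-z_s$ is nonzero. Then
\[
0\le q_s=2(z_s-a)\cdot v+|v|^2\le2\rho|v| ,
\]
so $v/|v|$ is asymptotically orthogonal to $z_s-a$. Since $z_s-a$ is not parallel to $\mathcal B$, we get $|v\cdot u|\ge c|v|$ for small $\rho$. Therefore
\[
J(z_s,w_s)\le\frac{C|v|^2}{\rho|v|}\le\frac{C\zeta}\rho .
\]
The final bound also holds when $v=0$. Since $\zeta\to0$, we have $\kappa<0$ for small $\rho$, and Proposition~\ref{prop:criteria}(a) applies.
\end{proof}

The last case includes convex sets with interior and sets such as the Apollonian gasket. The argument with segments is the one used by Wesler \cite{wesler} for disc packings.

\begin{lemma}\label{lem:holes}
Suppose that every $\PP(a)$ is a singleton or a full circle. If $\Gamma$ is neither contained in a line nor a circle, then it is universal.
\end{lemma}

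\begin{proof}
A \emph{hole} is an open disc that is disjoint from $\Gamma$ and whose boundary lies in $\Gamma$. Holes are components of $\R^2\setminus\Gamma$, so the union $\hat\Gamma$ of $\Gamma$ and all holes is closed. A point $a\notin\hat\Gamma$ has the same nearest points in $\hat\Gamma$ as in $\Gamma$. It has only one, because $a$ is not the centre of a hole. A closed subset of the plane with unique nearest points is convex, by the Bunt--Motzkin theorem \cite[Section~1.2]{schneider}. Thus $\hat\Gamma$ is convex with nonempty interior.

By Proposition~\ref{prop:criteria}, it suffices to derive a contradiction from the assumption that $\Gamma$ is a null set and that condition (b) fails. In that case the number of holes with radius in $[r/2,r]$ is bounded independently of $r$. The holes of radius at most $1$ therefore have summable radii. Only finitely many larger holes meet a given bounded set.

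Since $\Gamma$ is null, there is a hole $O$. If $\partial O$ missed the interior of $\hat\Gamma$, connectedness would make that interior equal to $O$, and $\Gamma$ would be a circle. So $\hat\Gamma$ contains a rectangle swept by parallel segments, each of which meets both $O$ and the complement of $\overline O$.

Almost every such segment meets $\Gamma$ in a null set. Almost every one meets only finitely many holes, by the Borel--Cantelli lemma, and avoids the countably many points where two holes are tangent. A segment with these three properties is partitioned by the closures of finitely many holes, at least two of which meet it. This contradicts its connectedness.
\end{proof}

We can now prove the main result. To approximate a number $v\ge0$ within a factor $1+\eta$ means to output a rational number in $[v,(1+\eta)v]$.

\begin{theorem}\label{thm:main}
Let $\Gamma\subset\R^2$ be nonempty and closed, and let $\F\in\{\R,\CC\}$. If $\Gamma$ is contained in a line or is a circle, the projection is given by Proposition~\ref{prop:easy} and $\bar d^{\,\F}_\Gamma=d^\F_\Gamma$. Otherwise $\Gamma$ is universal, and there is $\eta>0$ such that, for pairs $A$ of rational symmetric matrices:
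\begin{enumerate}[(i)]
\item it is NP-hard to approximate $d^\F_\Gamma(A)$ within a factor $1+\eta$;
\item no algorithm approximates $\bar d^{\,\F}_\Gamma(A)$ within a factor $1+\eta$;
\item some $A$ satisfies $d^\F_\Gamma(A\otimes I_4)<2\,d^\F_\Gamma(A)$, so projecting four identical blocks separately is not optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:three}, \ref{lem:pairs} and~\ref{lem:holes} cover all cases, so $\Gamma$ is universal. Since $d^\CC_\Gamma\le d^\R_\Gamma$, properties (Y) and (N) hold for both fields.

On $R$-bounded inputs of order $m$, we have $\bar d_\Gamma^{\,2}\le d_\Gamma^2\le Cm$. A sufficiently small relative error therefore determines $d_\Gamma^2/m$, or $\bar d_\Gamma^{\,2}/m$, to within less than half of the gap between (Y) and (N). Statement (i) now follows from Theorem~\ref{thm:games}(a) with $k=1$.

For (ii), use the game of Theorem~\ref{thm:games}(b). If the machine halts, (Y) applies for some $k$ and bounds the infimum that defines $\bar d_\Gamma$ from above. If it does not halt, (N) applies for every $k$ and bounds the infimum from below. An approximation algorithm would thus decide the halting problem.

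For (iii), use the magic square game \cite{mermin}, which has nine tests and four answers. It has a perfect real strategy of dimension $4$, while every strategy of dimension $1$ has loss at least $1/9$. Apply (Y) with $k=4$ and (N) with $k=1$.
\end{proof}

\section{Consequences for Augmented Lagrangian Methods}\label{sec:al}

Consider the problem of minimizing $f(x)$ subject to $(G(x),H(x))\in\W$. The subproblem in \cite{santos} is to minimize
\[
f(x)+\frac\rho2\Big\|W_G-G(x)+\frac{\bar\Lambda_G}\rho\Big\|^2+\frac\rho2\Big\|W_H-H(x)+\frac{\bar\Lambda_H}\rho\Big\|^2
\]
over $x$ and $(W_G,W_H)\in\W$. For fixed $x$, this is a projection onto $\W$.

Take the simplest data: $x=(X,Y)$, $G(x)=X$, $H(x)=Y$, $f(x)=\frac12\|x-A\|^2$, and zero multiplier estimates. The constraint map is the identity, so the SDCMPCC-Robinson condition of \cite{santos} holds at every feasible point. Let $\phi_\rho(A)$ be the optimal value of the subproblem.

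\begin{corollary}\label{cor:al}
There is $\eta>0$ such that, for every fixed rational $\rho>0$, it is NP-hard to approximate $\phi_\rho(A)$ within a factor $1+\eta$. No algorithm approximates $\lim_{k\to\infty}\phi_\rho(A\otimes I_k)/k$ within that factor.
\end{corollary}

\begin{proof}
Minimizing over $x$ first gives $\phi_\rho(A)=\frac{\rho}{2(1+\rho)}\dist(A,\W)^2$. Apply Theorem~\ref{thm:main} to the first set in Example~\ref{ex:sets}.
\end{proof}

In the vector case, the corresponding value for $k$ copies is $k$ times an explicit expression. Smoothing the constraint does not restore this behaviour, as the next result shows. For a proper closed convex function $\psi$ on $\R$, the graph of the subdifferential of $X\mapsto\tr\psi(X)$ is $\W^\R_\Gamma$ with $\Gamma=\operatorname{gph}\partial\psi$ \cite{lewis}.

\begin{corollary}
Conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for the subdifferential graph of $\tr\psi$, unless $\psi$ is a polynomial of degree at most two or is finite at only one point.
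\end{corollary}

\begin{proof}
The graph of $\partial\psi$ is maximal monotone, so it is not a circle. If it lies in a line, it is the whole line, and this happens exactly in the listed cases.
\end{proof}

The choice $\psi=-\mu\log$ gives the smoothed constraint $X\succ0$, $XY=-\mu I$. The choice $\psi=|\cdot|$ gives the optimality system of the nuclear norm.

\begin{remark}
The theorem also limits relaxations whose bounds hold for every number of blocks. Suppose that a procedure, given $A$, enumerates numbers $b$ such that $\dist(A\otimes I_k,\W)^2\ge kb$ for all $k$. On some input, all these numbers stay below the best valid $b$ by a fixed factor. Otherwise they would certify case (N) for every machine that does not halt, and these machines could be enumerated.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have determined for which closed planar sets the projection onto the associated commuting matrix pairs remains tractable. Subsets of lines and full circles are solved by one factorization. Every other set, including a proper arc, a noncircular ellipse and the complementarity set, can encode two-player games. This yields NP-hardness of approximation for a single block and undecidability for the value per block.

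These results concern global values. They do not prevent solving the subproblems to approximate stationarity, as is done in \cite{hou}. The constant $\eta$ depends on $\Gamma$, and we have not estimated it. A natural next question is the analogous classification for three or more commuting matrices.

\appendix

\section{Proof of Universality for Circular Arcs}\label{app:arc}

We prove Proposition~\ref{prop:criteria}(c). An arc has only one two-point set of nearest points, so condition (a) is not available. The interaction is produced instead at a higher order of perturbation.

Let $\Gamma=\{(\sin\theta,\cos\theta):|\theta|\le\theta_0\}$ with $0<\theta_0<\pi$. Use the affine coordinates $x=\sin\theta/\sin\theta_0$ and $y=(\cos\theta-\cos\theta_0)/(1-\cos\theta_0)$. With $\omega=\tan^2(\theta_0/2)$, the arc becomes
\begin{equation}\label{eq:arc}
x^2=(1-y)(1+\omega y),\qquad 0\le y\le1 .
\end{equation}
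Since $|z|^2$ is constant on $\Gamma$, \eqref{eq:pencil} allows any affine objective with real coefficients in the corresponding commuting pair $(X,Y)$. We take $X,Y$ of order $2m$, with blocks indexed by $a,b$.

Given $E,D$ and a small $\beta>0$, put $\eps=\beta^2$, $\tau=(1+\omega)\eps^4/\beta$, and
\[
\Psi=(1-\beta)\tr Y_{aa}+\beta\tr(I-Y_{bb})-2\eps\ip E{X_{ab}}-\tau\ip D{X_{aa}} .
\]
We show that, over either field,
\begin{equation}\label{eq:arcgoal}
\min\Psi=-\eps^2\|E\|^2+\tau\cut(E,D)+O(\eps^4m).
\end{equation}
Since $\eps^4/\tau=O(\beta)$, this proves that $\Gamma$ simulates $\cut$.

\medskip
\emph{(i) Upper bound.} Given an involution $S$, put $K=-\eps SE$ and $W=-(1+\omega)\eps^2ESE/\beta$. Then $\|W\|_\op=O(\eps^{3/2})$. Let $y(x)=1-x^2/(1+\omega)+O(x^4)$ be the branch of \eqref{eq:arc} near $(0,1)$. With $U=\exp\left(\begin{smallmatrix}0&K\\-K^*&0\end{smallmatrix}\right)$, take $X=U(S\oplus W)U^*$ and $Y=U(0\oplus y(W))U^*$. In the spectral norm,
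\begin{align*}
Y_{aa}&=KK^*+O(\eps^4),& I-Y_{bb}&=K^*K+\frac{W^2}{1+\omega}+O(\eps^4),\\
X_{aa}&=S+O(\eps^2),& X_{ab}&=-SK+KW+O(\eps^3).
\end{align*}
Substitution gives $\Psi=-\eps^2\|E\|^2-\tau\|ESE\|^2-\tau\ip DS+O(\eps^4m)$.

\medskip
\emph{(ii) Lower bound.} Let $(X,Y)$ be any feasible pair; its spectral norms are bounded. Define
\begin{gather*}
S=\sgn X_{aa},\qquad K=Y_{ab},\qquad K'=K+\eps SE,\qquad W=(XY)_{bb},\\
\rho^2=\tr Y_{aa}+\tr(I-Y_{bb}),\qquad r^2=\|Y_{aa}\|^2+\|I-Y_{bb}\|^2+\|K'\|^2 .
\end{gather*}
On the arc, $y\ge y^2$ and $1-y\ge(1-y)^2+x^2y^2/(1+\omega)$. Hence
\begin{equation}\label{eq:arctr}
\tr Y_{aa}\ge\|Y_{aa}\|^2+\|K\|^2,\qquad
\tr(I-Y_{bb})\ge\|I-Y_{bb}\|^2+\|K\|^2+\frac{\|W\|^2}{1+\omega}.
\end{equation}
Together with $X^2\preceq(1+\omega)(I-Y)$, this shows that $K$, $X_{ab}$ and $X_{bb}$ have norm $O(\rho)$. Next,
\begin{align*}
X_{aa}^2-I&=-X_{ab}X_{ab}^*+(\omega-1)Y_{aa}-\omega(Y^2)_{aa},\\
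X_{bb}-W&=-X_{ab}^*K+X_{bb}(I-Y_{bb}).
\end{align*}
Since $|\lambda-\sgn\lambda|\le|\lambda^2-1|$, both $X_{aa}-S$ and $X_{bb}-W$ have trace norm $O(\rho^2)$. Their Frobenius norms are therefore $O(\rho)$.

The $(a,b)$ block of $XY=YX$ reads
\[
X_{ab}=-X_{aa}K+KX_{bb}+Y_{aa}X_{ab}+X_{ab}(I-Y_{bb}).
\]
Inserting $K=K'-\eps SE$ shows that $X_{ab}$ is a matrix of Frobenius norm $O(r)$ plus a matrix of spectral norm $O(\eps)$. So the last two terms have trace norm $O(r^2+\eps\rho^2)$. The first two terms equal
\[
-SK-\eps SEW-(X_{aa}-S)(K'-\eps SE)+K'X_{bb}-\eps SE(X_{bb}-W).
\]
Consequently,
\[
\|X_{ab}+SK+\eps SEW\|_1\le C\big(r^2+\rho\|K'\|+\eps\rho^2\big).
\]
We have $C\eps\rho\|K'\|\le\frac14\|K'\|^2+C\eps^2\rho^2$, and $\tau\le\eps^2$ for small $\beta$. It follows that
\begin{align*}
\Psi\ge{}&(1-\beta-C\eps^2)\tr Y_{aa}+(\beta-C\eps^2)\tr(I-Y_{bb})+2\eps\ip{SE}K\\
&+2\eps^2\ip{ESE}W-\tau\ip DS-C\eps r^2-\tfrac14\|K'\|^2 .
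\end{align*}
Now insert \eqref{eq:arctr}. Use $\|K\|^2+2\eps\ip{SE}K=\|K'\|^2-\eps^2\|E\|^2$ and $\|K\|^2\le2\|K'\|^2+C\eps^2m$. For small $\beta$, we get
\[
\Psi\ge\Big(\frac\beta2-C\eps\Big)r^2-\eps^2\|E\|^2+\frac{\beta-C\eps^2}{1+\omega}\|W\|^2+2\eps^2\ip{ESE}W-\tau\ip DS-C\eps^4m .
\]
The first term is nonnegative. Completing the square shows that the two terms containing $W$ add up to at least $-\tau\|ESE\|^2-C\eps^5m$. This proves \eqref{eq:arcgoal}. \qed

\section{Proof of Universality for Sets of Positive Measure}\label{app:plane}

We prove Proposition~\ref{prop:criteria}(d).

\medskip
\emph{(i) Reduction to the plane.} Let $z^0$ be a Lebesgue density point of $\Gamma$. The joint eigenvalues of a commuting pair nearest to $A$ have the form $(u^*A_1u,u^*A_2u)$ with $|u|=1$. For $R$-bounded $A$, they lie in the disc of radius $2R$. For small $\eps$, every point of that disc is within $\delta$ of $(\Gamma-z^0)/\eps$. With $A'=(z^0_1I+\eps A_1,\,z^0_2I+\eps A_2)$, it follows that
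\[
\eps\,d^\F_{\R^2}(A)\le d^\F_\Gamma(A')\le\eps\big(d^\F_{\R^2}(A)+\delta\sqrt m\big).
\]
Hence $\Gamma$ simulates $\R^2$. By Example~\ref{ex:parallel}, it remains to show that $\R^2$ simulates $\R\times\{-1,1\}$.

\medskip
\emph{(ii) Construction.} The squared distance from $(E,F)$ to the joint spectral set of $\R\times\{-1,1\}$ is $m+\|F\|^2+v$, where
\begin{equation}\label{eq:strip}
v=\min\big\{\|H-E\|^2-2\ip FS:\ H,S\text{ Hermitian},\ [H,S]=0,\ S^2=I\big\}.
\end{equation}
Relaxing $S^2=I$ to $\|S\|_\op\le1$ does not change $v$, because the objective is linear in each eigenvalue of $S$.

For large $L$, take
\[
A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes\Big(LI+E+\frac FL\Big),\qquad
A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\Big(LI+E-\frac FL\Big).
\]
In the basis $(1,\pm i)/\sqrt2$ of $\CC^2$, the matrix $A_1+iA_2$ becomes $Z=\left(\begin{smallmatrix}0&2(LI+E)\\2F/L&0\end{smallmatrix}\right)$. Write a normal matrix in this basis as $N=\left(\begin{smallmatrix}P&X\\Y&Q\end{smallmatrix}\right)$, with $X=LI+\Delta$. Normality gives
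\begin{equation}\label{eq:normal}
Y^*Y=XX^*+[P,P^*],\qquad YY^*=X^*X+[Q^*,Q].
\end{equation}
In particular $\|X\|=\|Y\|$. Therefore $\|N-Z\|^2=2\|LI+E\|^2+4\|F\|^2/L^2+2\Psi$, where
\[
\Psi=\tfrac12\big(\|P\|^2+\|Q\|^2\big)+\|\Delta-E\|^2-2\ip F{Y/L}.
\]

\medskip
\emph{(iii) Upper bound.} Let $(H,S)$ be a real minimizer of \eqref{eq:strip}, so that $\|H\|\le C\sqrt m$. Take $P=Q=0$, $X=LI+H$ and $Y=SX$. Then $N$ is normal. It is complex symmetric in the original basis, so it comes from a real commuting pair. Moreover, $\Psi\le v^\R+Cm/L$.

\medskip
\emph{(iv) Lower bound.} Let $N$ be a nearest normal matrix. From $\Psi\le Cm$ and $\|Y\|\le L\sqrt m+\|\Delta\|$, the matrices $P,Q,\Delta$ have norm $O(\sqrt m)$. Put $H=(\Delta+\Delta^*)/2$. By \eqref{eq:normal}, both $Y^*Y$ and $YY^*$ are within $Cm$ of $L^2I+2LH$ in trace norm.

Write $Y=V(Y^*Y)^{1/2}$ with $V$ unitary. Since $V\,Y^*Y=YY^*\,V$, we obtain
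\[
\|[V,H]\|_1\le Cm/L,\qquad \|Y/L-V\|_1\le\|Y^*Y/L^2-I\|_1\le Cm/L .
\]
The Hermitian contraction $S=(V+V^*)/2$ thus satisfies
\[
\|[S,H]\|_1\le Cm/L,\qquad \Psi\ge\|H-E\|^2-2\ip FS-Cm/L .
\]

We make $H$ and $S$ commute by cutting the spectrum of $H$ into intervals, as in proofs of the Hilbert--Schmidt version of Lin's theorem \cite{filonov}. Partition $\R$ into intervals of length $\mu\le1$, with a uniformly random shift. Let $H'$ be obtained by moving each eigenvalue of $H$ to the midpoint of its interval. Let $S'$ be the block-diagonal part of $S$ with respect to the eigenspaces of $H'$. Then $S'$ is a Hermitian contraction that commutes with $H'$, and $\|H-H'\|_\op\le\mu$.

Two eigenvalues at distance $x$ are separated with probability $\min(1,x/\mu)$. This equals $\int(1-\cos tx)\,d\nu_\mu(t)$, where $\nu_\mu$ is the Fej\'er probability measure. Using $\|[S,e^{itH}]\|_1\le|t|\,\|[S,H]\|_1$, we find
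\[
\mathbb E\|S-S'\|^2=\frac12\int\|[S,e^{itH}]\|^2\,d\nu_\mu(t)\le Cm\int\min(1,|t|/L)\,d\nu_\mu(t).
\]
The last integral tends to zero as $L\to\infty$. For $L$ large in terms of $\mu$, some shift therefore gives $\|S-S'\|\le\mu\sqrt m$. By the relaxed form of \eqref{eq:strip}, $\Psi\ge v^\CC-C\mu m-Cm/L$. Choosing $\mu$ small and then $L$ large completes the simulation. \qed

\end{document}
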